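# Exact Efficiency of Stable Transitions in Symmetric Polymatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m$-transition is a profile in which each player follows one of $m$ solutions of a game. Polevoy proved that stable $m$-transitions of symmetric solutions keep a $1/m$ fraction of the welfare of the worst solution. His theorem concerns nonnegative polymatrix games that are regular and symmetric, where symmetry includes monotonicity of the utilities in the social welfare. We remove regularity for $n\ge4$ players and show that it cannot be removed for two or three. For $n\ge4$, the exact fraction is $\rho=\lceil (n-1)/m\rceil/(n-1)$. If at least two players have nonconstant utilities, the exact fraction is $1-(1-\rho)/(n-1)$, which exceeds $1-1/(n-1)$ for every $m$. We also correct the corresponding factor-$m$ bound for congestion games. With nondecreasing subadditive costs, the worst $m$-transitions of Nash equilibria cost $m^{3/2}+O(m)$ times the optimum, while stable transitions cost at most $12$ times the optimum. Finally, we bound the welfare of stable $m$-transitions in all nonnegative polymatrix games, with an additive error that coordination games attain.

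## 1 Introduction

When a game has several solutions, its players may disagree about which one is being played. Polevoy [9] calls the resulting profiles *transitions* and studies two restrictions on them. An *$m$-transition* draws on at most $m$ solutions. In a *stable* transition, every player who is not best responding would become a best responder after a suitable move by another such player.

Theorem 1 of [9] combines the two restrictions. For a symmetric solution set of a nonnegative, symmetric, regular polymatrix game, it gives
$$m\text{-PoSTA}\ \ge\ \mathrm{PoA}/m .$$
Here PoA and $m$-PoSTA are the fractions of the optimal welfare attained by the worst solution and by the worst stable $m$-transition. Regularity absorbs the effect of the move in the definition of stability. It is a severe assumption: if there are two or more solutions, it forces all utilities to vanish (Observation 1).

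We determine what holds without it. Keep the other hypotheses, and let $\rho=\lceil (n-1)/m\rceil/(n-1)\ge 1/m$. Theorem 1 identifies the largest $\gamma$ for which $m\text{-PoSTA}\ge\gamma\cdot\mathrm{PoA}$ always holds.

| Case | Best factor $\gamma$ |
|---|---|
| $n\ge4$, at least two players with nonconstant utility | $1-\dfrac{1-\rho}{n-1}$ |
| $n\ge4$, no further assumption | $\rho$ |
| $n\in\{2,3\}$ and $m\ge2$ | $0$ |

Thus, for $n\ge4$, a loss of more than a $1/(n-1)$ fraction requires all players but one to be indifferent between all outcomes. The proof makes no estimate of the effect of the stabilising move. It shows instead that if one player suffers from the miscoordination, then the best responses of every other player are independent of the opponents.

Section 2 gives the definitions, and Section 3 proves this main result. Section 4 treats congestion games with nondecreasing subadditive costs. There we show that the factor $m$ stated in [9, Theorem 2] is incorrect, and we give the correct bounds. Section 5 drops symmetry at the price of an additive error and extends the two-colour bound of [9] for coordination games to any number of common colours. Section 6 discusses earlier work, and Section 7 concludes. The appendix contains the examples.

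## 2 Model

All games are finite and all strategies are pure. The players are $N=\{1,\dots,n\}$, player $i$ has utility $u_i$, and the **social welfare** is $\mathrm{SW}=\sum_i u_i$. A **solution set** is any nonempty set $D$ of profiles, such as the set NE of Nash equilibria. Assuming the optimal welfare is positive, put
$$\mathrm{PoA}=\frac{\min_{s\in D}\mathrm{SW}(s)}{\max_s \mathrm{SW}(s)} .$$
The following notions are from [9].

### 2.1 Limited Transitions

**Definition 1.** A profile $t$ is an **$m$-transition** of $D$ if there are $d^1,\dots,d^m\in D$ and a partition of $N$ into possibly empty sets $P_1,\dots,P_m$ such that $t_i=d^k_i$ for all $i\in P_k$. A **transition** is an $n$-transition.

Replacing $D$ in the definition of PoA by the set of its $m$-transitions gives $m$-PoTA, the **price of $m$-transition anarchy**.

### 2.2 Stable Transitions

**Definition 2.** Suppose $i$ is not best responding in $t$. A **witness** for $i$ is a player $j\ne i$ who is not best responding in $t$ and has a best response $w$ such that $i$ is best responding in $(w,t_{-j})$. The profile $t$ is **stable** if every player either best responds or has a witness.

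The ratios obtained from stable transitions and from stable $m$-transitions are denoted PoSTA and $m$-PoSTA.

## 3 Bounding Efficiency in Symmetric Polymatrix Games

In a **polymatrix game**, $u_i(s)=\sum_{j\ne i}U_{ij}(s_i,s_j)$. The game is **nonnegative** if all matrix entries are nonnegative. We use the nonstandard notion of symmetry from [9].

**Definition 3.** A polymatrix game with a common strategy set $A$ is **symmetric** if:

1. each player $i$ has a single matrix $U_i$, with $U_{ij}=U_i$ for all $j\ne i$;
2. (*monotonicity*) $\mathrm{SW}(s)\ge \mathrm{SW}(s')$ implies $u_i(s)\ge u_i(s')$ for every $i$.

A solution set is **symmetric** if each of its profiles has the form $(a,\dots,a)$.

The game is *regular* in the sense of [9] if, for every transition $t$, solution $s$, player $i$ with $t_i\ne s_i$, and $j\ne i$,
$$\sum_{k\ne i:\ t_k\ne s_k}U_{ik}(s_i,t_k)\ \ge\ 2\max_{a,b}U_{ij}(a,b).$$

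**Observation 1.** *A nonnegative regular polymatrix game with two distinct symmetric solutions has all utilities equal to zero.*

*Proof.* Let $i$ follow one solution, and let everybody else follow the other solution $s$. The sum above is empty, so $U_{ij}=0$ for all $j\ne i$. ∎

We do not assume regularity from here on.

**Theorem 1.** *Let $D$ be a symmetric solution set of a nonnegative symmetric polymatrix game with $n\ge4$ players. Let $m\ge1$ and $\rho=\lceil (n-1)/m\rceil/(n-1)$.*

*(a) We have $m\text{-PoSTA}\ge\rho\cdot\mathrm{PoA}\ge \mathrm{PoA}/m$.*

*(b) If at least two players have nonconstant utilities, then*
$$m\text{-PoSTA}\ \ge\ \Big(1-\frac{1-\rho}{n-1}\Big)\mathrm{PoA}.$$
*In particular, in this case $\mathrm{PoSTA}\ge\big(1-\frac{n-2}{(n-1)^2}\big)\mathrm{PoA}$.*

*Both factors are best possible for all $n\ge4$ and $m\ge1$, even when $D\subseteq\mathrm{NE}$. For $n=2$ and $n=3$, there are games satisfying all the other hypotheses with $\mathrm{PoA}>0$ and $2\text{-PoSTA}=0$.*

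The proof rests on three ideas.

**Rearranging the opponents.** A player's utility does not change when her opponents exchange strategies. By monotonicity, one strict preference of hers therefore gives many inequalities for each opponent.

**A suffering player forces additivity.** Suppose a player gets less in a stable transition than in every constituent solution. The inequalities then force all the other utilities to be additive.

**Additivity gives best responses.** In a stable profile, a player with additive utility best responds. The suffering player thus has no witness and best responds too, which bounds her loss.

We need some notation. Multisets of strategies are written as words, so $ab^2R$ consists of $a$, two copies of $b$, and the multiset $R$. For $|R|=n-1$, let
$$u_i(a\mid R)=\sum_{b\in R}U_i(a,b).$$
Call player $j$ **additive** if $u_j(s)=\sum_{k\in N}f(s_k)$ for some $f\colon A\to\mathbb R$. The gain of an additive player from changing her strategy does not depend on what the others play. Hence *an additive player best responds in every stable profile*.

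The next three lemmas concern symmetric polymatrix games with $n\ge4$. They do not require nonnegativity.

**Lemma 1.** *Let $i\ne j$. If $u_i(s)>u_i(s')$, then $u_j(s)\ge u_j(s')$. Consequently, for $|R|=|R'|=n-2$,*
$$u_i(a\mid bR)>u_i(a'\mid b'R')\quad\Longrightarrow\quad u_j(b\mid aR)\ge u_j(b'\mid a'R').$$

*Proof.* Monotonicity for $i$ excludes $\mathrm{SW}(s')\ge\mathrm{SW}(s)$, and monotonicity for $j$ then gives the first claim. For the second, let $i$, $j$ and the remaining players use $a,b,R$ in $s$ and $a',b',R'$ in $s'$. ∎

**Lemma 2.** *Suppose $U_i(z,a)>U_i(z,b)$, and let $j\ne i$. Then $U_j(\cdot,a)\ge U_j(\cdot,b)$ entrywise. If these two columns are equal, then $j$ is additive.*

*Proof.* Fix a multiset $R$ of size $n-4$. For all $c,d\in A$,
$$u_i(z\mid acdR)>u_i(z\mid bcdR).\tag{1}$$
Lemma 1 gives $u_j(c\mid zadR)\ge u_j(c\mid zbdR)$, which is the first claim.

Now suppose the columns are equal. Applying Lemma 1 to (1) also gives $u_j(c\mid zadR)\ge u_j(d\mid zbcR)=u_j(d\mid zacR)$. Exchanging $c$ and $d$, we obtain
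$$u_j(c\mid zadR)=u_j(d\mid zacR).$$
The right side has the same value for $c=a$ and $c=b$. Thus $u_j(a\mid zadR)=u_j(b\mid zadR)$ for every $d$. It follows that $U_j(a,d)-U_j(b,d)$ is a constant $\kappa$ independent of $d$, and then that $(n-1)\kappa=0$. So rows $a$ and $b$ of $U_j$ coincide.

Two more applications of Lemma 1 to (1) give
$$u_j(a\mid zcdR)\ \ge\ u_j(c\mid zbdR)=u_j(c\mid zadR)\ \ge\ u_j(b\mid zcdR).$$
The outer terms are equal, so
$$u_j(c\mid zadR)=u_j(a\mid zcdR)\qquad\text{for all }c,d.\tag{2}$$
Put $f=U_j(a,\cdot)$. By (2), the difference $\varphi(c)=U_j(c,d)-f(d)$ does not depend on $d$. Substituting into (2) gives $(n-1)\varphi(c)=f(c)-f(a)$. Therefore $u_j(s)=\sum_{k\in N}f(s_k)-f(a)$, and the constant can be absorbed into $f$. ∎

**Lemma 3.** *Let $t$ be a stable profile and let $B=\{t_1,\dots,t_n\}$. If*
$$u_i(t)<(n-1)\min_{a\in B}U_i(a,a),$$
*then every player other than $i$ is additive.*

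*Proof.* Suppose some $j_0\ne i$ is not additive. Choose $y\in B$ whose column in $U_{j_0}$ is a minimal element, in the entrywise order, among the columns indexed by $B$. If $U_i(z,y)>U_i(z,b)$ for some $z\in A$ and $b\in B$, then Lemma 2 and minimality make columns $y$ and $b$ of $U_{j_0}$ equal. This would make $j_0$ additive. Hence
$$U_i(z,y)\le U_i(z,b)\qquad(z\in A,\ b\in B).\tag{3}$$
In particular, for every multiset $R$ of $n-1$ elements of $B$,
$$u_i(y\mid R)\ge(n-1)U_i(y,y)>u_i(t).\tag{4}$$
So $i$ is not best responding. Let $j$ be her witness, with move $w$. Since $j$ is not best responding in the stable profile $t$, she is not additive.

Write $x=t_i$ and $\alpha=U_i(x,\cdot)$. By (3), $(n-1)\alpha(y)\le u_i(t)<(n-1)\alpha(x)$. Together with Lemma 2, this gives
$$\alpha(y)<\alpha(x),\qquad U_j(\cdot,y)\le U_j(\cdot,x).\tag{5}$$

Adding a constant to all entries of $U_j$ affects neither symmetry, best responses nor additivity. We may thus assume
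$$\min\{u_j(b\mid yR):\ b\in B,\ R\text{ a multiset of }n-2\text{ elements of }B\}=0.\tag{6}$$
We claim that
$$U_j(t_q,y)=U_j(t_q,t_k)=0\qquad\text{for all }q\ne i,\ k\ne q.\tag{7}$$

Fix $q\ne i$ and $l\notin\{i,q\}$, and let $R$ consist of the strategies of the remaining $n-3$ players. By (3), $u_i(x\mid t_qyR)\le u_i(t)$. By (4) and Lemma 1, $u_j(t_q\mid yxR)$ is at most every term in (6), so it attains the minimum. Consequently $x$ and each element of $R$ minimise $U_j(t_q,\cdot)$ over $B$. By (5), so does $y$. The $n-1$ summands of $u_j(t_q\mid yxR)=0$ are therefore equal, and hence zero. Since $n\ge4$, we can choose $l$ different from any given $k$. This proves (7).

In particular, $u_j(t)=0<u_j(w,t_{-j})$. Also, $y=t_q$ for some $q\ne i$, so $U_j(y,\cdot)$ vanishes on $B$.

*Case 1: $\alpha(t_l)<\alpha(x)$ for some $l\notin\{i,j\}$.* Pick $q\notin\{i,j,l\}$, and let $R$ consist of the strategies of the remaining $n-4$ players. Since $x$ is a best response after $j$ moves,
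$$u_i(x\mid wt_qxR)>u_i(x\mid wt_qt_lR)\ge u_i(w\mid wt_qt_lR).$$
Compare the first expression with each of the other two. Lemma 1 and (7) give
$$U_j(t_q,w)=u_j(t_q\mid xwxR)\ge u_j(w\mid xt_qt_lR)>0,$$
$$U_j(t_q,w)=u_j(t_q\mid xwxR)\ge u_j(t_q\mid wwt_lR)=2U_j(t_q,w).$$
These inequalities are incompatible.

*Case 2: $\alpha(t_l)\ge\alpha(x)$ for all $l\ne j$.* By (5), this forces $t_j=y$. Put $g=U_j(w,\cdot)$. We show that $g(y)\ge0$, then that $g(x)>0$, and finally that $j$ has no witness.

Since $u_j(w,t_{-j})>0=u_j(y,\dots,y)$, Lemma 1 and (4) give
$$u_i(w,t_{-j})\ge u_i(y,\dots,y)>u_i(t).$$
So $\alpha(w)>\alpha(y)$. If also $U_i(y,w)<U_i(y,y)$, Lemma 2 would make columns $w$ and $y$ of $U_j$ equal, and $j$ would be additive. Therefore $u_i(y\mid wy^{n-2})\ge u_i(y\mid y^{n-1})>u_i(t)$. Lemma 1 gives $u_j(w\mid y^{n-1})\ge u_j(t)=0$. With (5), we get $0\le g(y)\le g(x)$.

Next, (6) gives $u_j(x\mid y^{n-1})\ge0$, so $0\le U_j(x,y)\le U_j(x,x)$. Applying Lemma 1 to $u_i(x\mid x^2y^{n-3})>u_i(x\mid xy^{n-2})$ gives
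$$0=u_j(y\mid x^3y^{n-4})\ge u_j(x\mid xy^{n-2}).$$
Hence $U_j(x,x)=U_j(x,y)=0$.

Suppose $g(x)=0$. Then $g(y)=0$, and by (7) columns $x$ and $y$ of $U_j$ both vanish on all rows in $B\cup\{w\}$. The game restricted to these strategies is symmetric, so $j$ is additive in it by Lemma 2. But her gain from switching from $y$ to $w$ is positive against $t_{-j}$ and zero against $y^{n-1}$. This contradiction proves $g(x)>0$.

Finally, let $h\ne j$ be a witness for $j$, with move $w'$. Let $R$ consist of the $n-2$ strategies $t_k$ with $k\notin\{j,h\}$. Each has $\alpha$-value at least $\alpha(x)$, so $u_i(x\mid wR)>u_i(x\mid wxy^{n-3})$. Lemma 1 yields
$$\sum_{c\in R}g(c)\ge g(x)+(n-3)g(y)>0.$$
We can therefore write $R=cdR'$ with $g(c)>0$. Since $\alpha(d)\ge\alpha(x)>\alpha(y)$,
$$u_i(x\mid wxy^{n-3})>u_i(x\mid wy^{n-2}),\qquad u_i(x\mid ww'dR')>u_i(x\mid ww'yR').$$
Lemma 1 turns these into
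$$U_j(y,w)=u_j(y\mid x^2wy^{n-4})\ge u_j(w\mid xy^{n-2})\ge g(x),$$
$$u_j(w\mid xw'dR')\ge u_j(y\mid xww'R')=U_j(y,w)+U_j(y,w').$$
Combining them,
$$u_j(w\mid w'R)=u_j(w\mid xw'dR')-g(x)+g(c)>U_j(y,w')=u_j(y\mid w'R).$$
So $t_j=y$ is not a best response after $h$ moves, contrary to the choice of $h$. ∎

*Proof of Theorem 1.* Let $t$ be a stable $m$-transition, and let $B$ be the set of strategies it uses. Then $|B|\le m$, and $(a,\dots,a)\in D$ for each $a\in B$. Let $\hat s$ have the least welfare among these solutions. By monotonicity, every player $i$ has
$$u_i(\hat s)=(n-1)\mu_i,\qquad\text{where }\mu_i=\min_{a\in B}U_i(a,a).$$
It suffices to prove $u_i(t)\ge\gamma\, u_i(\hat s)$ for every $i$, where $\gamma\le1$ is the claimed factor. We may assume $u_i(t)<(n-1)\mu_i$.

By Lemma 3, all the other players are additive, so they best respond in $t$. Thus $i$ has no witness and best responds as well. Some $a\in B$ is used by at least $r=\lceil(n-1)/m\rceil$ of her opponents. By nonnegativity,
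$$u_i(t)\ge u_i(a,t_{-i})\ge r\mu_i=\rho\,u_i(\hat s).$$
This proves (a).

For (b), take $j\ne i$ with nonconstant utility $u_j(s)=\sum_kf(s_k)$. For each $b\in B$ we have $u_i(b,\dots,b)>u_i(t)$, so $nf(b)\ge\sum_kf(t_k)$ by Lemma 1. Hence $f$ is constant on $B$. Because $j$ best responds, this constant is $\max f$.

Pick $c\in A$ with $f(c)<\max f$. Player $j$ strictly prefers every profile in $B^n$ to every profile containing $c$. By Lemma 1, for all $b\in B$,
$$(n-1)U_i(a,b)=u_i(a\mid b^{n-1})\ge u_i(a\mid ca^{n-2})\ge(n-2)\mu_i.$$
Therefore
$$u_i(t)\ge u_i(a,t_{-i})\ge r\mu_i+(n-1-r)\frac{n-2}{n-1}\,\mu_i=(n-2+\rho)\mu_i.$$
This is the bound in (b), and $m=n$ gives the bound on PoSTA. Examples 1–3 in the appendix prove the remaining assertions. ∎

## 4 Efficiency of Transitions in Congestion Games

In a **congestion game** [11], a strategy is a set of resources. If $x_e$ players use resource $e$ in profile $s$, player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e)$. The social cost is $\mathrm{SC}(s)=\sum_ex_ec_e(x_e)$. In this section, each price is the largest relevant social cost divided by the optimal cost $C^*>0$.

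We assume every $c_e$ is nonnegative, nondecreasing and **subadditive**, meaning $c_e(x+y)\le c_e(x)+c_e(y)$. Setting $c_e(0)=0$ and $c_e(x)=c_e(n)$ for $x>n$ preserves these properties.

**Theorem 2.** *Consider congestion games with nonnegative, nondecreasing, subadditive costs.*

*(a) For every solution set, $m\text{-PoTA}\le m^2\,\mathrm{PoA}$. The factor $m^2$ is best possible.*

*(b) If $D\subseteq\mathrm{NE}$, then $m\text{-PoTA}\le m(2+\sqrt{m+1})$. For every $m\ge2$, some game with linear costs and $D=\mathrm{NE}$ has $m\text{-PoTA}\ge m\lceil\sqrt m\,\rceil$.*

*(c) For every solution set, $\mathrm{PoSTA}\le12$.*

Theorem 2 of [9] states $m\text{-PoTA}\le m\,\mathrm{PoA}$. Its proof passes from $c_e(x_e)$ to the social cost without accounting for the multiplier $x_e$. With nonnegative linear costs, every pure Nash equilibrium costs at most $\frac52C^*$ [3, 4]. Part (b) therefore refutes that statement even for $D=\mathrm{NE}$, whenever $m\ge5$.

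*Proof.* Let $t$ be an $m$-transition, with $d^k$ and $P_k$ as in Definition 1. Let $x^k_e$ be the load of $e$ in $d^k$, and let $y^k_e\le x^k_e$ be the part due to $P_k$. The load of $e$ in $t$ is $y_e=\sum_ky_e^k$. Subadditivity, Chebyshev's sum inequality and monotonicity give
$$y_ec_e(y_e)\le\Big(\sum_ky^k_e\Big)\Big(\sum_kc_e(y^k_e)\Big)\le m\sum_ky^k_ec_e(y^k_e)\le m\sum_ky^k_ec_e(x^k_e).$$
Summing over the resources,
$$\mathrm{SC}(t)\le m\sum_k\sum_{i\in P_k}C_i(d^k).\tag{8}$$
Each inner sum is at most $\mathrm{SC}(d^k)$, which proves the bound in (a).

Fix an optimal profile $s^*$ with loads $o_e$. For a vector $X$ of nonnegative integers, put
$$Q=\sum_eX_ec_e(X_e),\qquad H=\sum_eo_ec_e(X_e).$$
If $o_e\ge1$, then $c_e(X_e)\le\lceil X_e/o_e\rceil c_e(o_e)$. Thus $o_ec_e(X_e)\le(X_e+o_e)c_e(o_e)$ for every $e$, and so
$$\big(o_ec_e(X_e)\big)^2\le o_ec_e(o_e)\cdot(X_e+o_e)c_e(X_e).$$
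The Cauchy–Schwarz inequality gives
$$H^2\le C^*(Q+H).\tag{9}$$
Since $o_ec_e(1)\le o_ec_e(o_e)$, subadditivity also gives
$$\sum_eo_ec_e(X_e+p)\le H+pC^*\qquad(p=1,2).\tag{10}$$

For (b), take $X_e=\max_kx^k_e$. The equilibrium conditions imply
$$C_i(d^k)\le\sum_{e\in s^*_i}c_e(x^k_e+1).\tag{11}$$
By (8), (10) and (11), $\mathrm{SC}(t)\le m(H+C^*)$.

To bound $H$, sum (11) over all $i$ and $k$:
$$0\le\sum_e\sum_k\big[o_ec_e(x^k_e+1)-x^k_ec_e(x^k_e)\big].$$
Every bracket is at most $o_ec_e(o_e)$. For $x^k_e<o_e$ this follows from monotonicity, and for $x^k_e\ge o_e$ it follows from $c_e(x+1)\le c_e(x)+c_e(1)$. For each $e$, keep one bracket with $x^k_e=X_e$ and bound the other $m-1$ in this way. By (10), we get $Q\le H+mC^*$. Now (9) gives $H^2\le C^*(2H+mC^*)$, so $H\le(1+\sqrt{m+1})C^*$. This proves the upper bound in (b).

For (c), let $t$ be stable and let $X$ be its load vector, so that $Q=\mathrm{SC}(t)$. Each player $i$ best responds in a profile $t'$ obtained from $t$ by moving at most one other player. A resource $e\in t_i$ has load at least $\max(1,X_e-1)\ge X_e/2$ in $t'$. Hence
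$$C_i(t)\le2C_i(t')\le2\sum_{e\in s^*_i}c_e(X_e+2).$$
Summing and using (10) gives $Q\le2H+4C^*$. By (9), $H^2\le C^*(3H+4C^*)$. Thus $H\le4C^*$ and $Q\le12C^*$.

Examples 4 and 5 give the lower bounds. ∎

## 5 General Polymatrix Games and Coordination Games

Lemma 3 shows that symmetry is itself a strong condition. We now drop it, both for the game and for the solutions. Let
$$\omega_{ij}=\min_{d\in D}U_{ij}(d_i,d_j),$$
and let $M_i$ be the largest entry in the matrices of player $i$.

**Theorem 3.** *In a nonnegative polymatrix game with any solution set, every stable $m$-transition $t$ satisfies*
$$u_i(t)\ge\frac1m\sum_{j\ne i}\omega_{ij}-M_i\qquad\text{for all }i.$$

*Proof.* Take $d^k$ and $P_k$ from Definition 1, and put $W_k=\sum_{l\in P_k\setminus\{i\}}\omega_{il}$. If $i$ is not best responding, let $t'$ result from the move of her witness $j$. Otherwise let $t'=t$ and take any $j\ne i$.

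For the index $k$ with $i\in P_k$, nonnegativity gives $u_i(t)\ge W_k$. For each of the other $m-1$ indices,
$$u_i(t)\ge u_i(t')-M_i\ge u_i(d^k_i,t'_{-i})-M_i\ge W_k-\mathbf 1[j\in P_k]\,\omega_{ij}-M_i.$$
Add these $m$ inequalities and use $\omega_{ij}\le M_i$. ∎

In a **coordination game** on a graph $(N,E)$ [2], each node picks a colour and earns one unit per neighbour of the same colour. For two colours, the following bound is [9, Theorem 4].

**Corollary 1.** *In a coordination game with $E\ne\emptyset$, a common set of $m\ge2$ colours and $D=\mathrm{NE}$,*
$$\mathrm{PoSTA}\ge\frac1m-\frac{|N|}{2|E|}.$$
*For every $m\ge2$, equality holds for arbitrarily large graphs.*

*Proof.* Every profile is an $m$-transition of the monochromatic profiles. Apply Theorem 3 to that solution set. Then $\omega_{ij}=1$ on edges and $M_i\le1$, so every stable profile has welfare at least $2|E|/m-|N|$. The optimum is $2|E|$. Example 6 shows tightness. ∎

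## 6 Background

The price of anarchy is due to Koutsoupias and Papadimitriou [8]. Transitions and their efficiency measures were introduced by Polevoy [9]. His paper is the closest earlier work, and we know of no later improvement of its bounds. Two steps in our proof of Theorem 1 come from his: passing from individual utilities to welfare by monotonicity, and deviating to the most popular solution. Lemmas 1–3 replace his use of regularity and make part (b) possible.

Equilibria of coordination games on graphs, and of their polymatrix extensions, were studied by Anshelevich and Sekar [1], Apt et al. [2], and Rahn and Schäfer [10]. For exact equilibria of coordination games with $m$ common colours, the tight factor $m$ is known; see [7]. Theorem 3 adapts the usual averaging argument to stable transitions. Anonymous polymatrix games, to which the first condition of Definition 3 leads, also arise in the study of learning [5]. Kets, Kager and Sandroni [6] take a different approach to welfare in games with several equilibria.

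Congestion games go back to Rosenthal [11]. Comparing an equilibrium with an optimum through inequality (11) is the standard method of [3, 4]. Section 4 applies it to $m$ equilibria at once, through their largest load on each resource.

## 7 Conclusions and Future Work

For symmetric solutions of nonnegative symmetric polymatrix games, regularity can be dropped exactly when there are at least four players, and we have found the exact efficiency factors. If at least two of those players have nonconstant utilities, stable transitions lose less than a $1/(n-1)$ fraction of the worst solution's welfare, however many solutions are combined. Stability also removes the dependence on $m$ in congestion games with nondecreasing subadditive costs.

Two quantitative questions remain in Theorem 2: the $O(m)$ gap in part (b), and the best constant in part (c), where we do not claim that $12$ is optimal. It would also be useful to know whether Theorem 1(b) survives when monotonicity holds only approximately.

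## References

1. E. Anshelevich, S. Sekar. Approximate equilibrium and incentivizing social coordination. AAAI 2014.
2. K. R. Apt, B. de Keijzer, M. Rahn, G. Schäfer, S. Simon. Coordination games on graphs. arXiv:1501.07388.
3. B. Awerbuch, Y. Azar, A. Epstein. The price of routing unsplittable flow. STOC 2005.
4. G. Christodoulou, E. Koutsoupias. The price of anarchy of finite congestion games. STOC 2005.
5. S. Kara, T. Başar. Aggregate fictitious play for learning in anonymous polymatrix games. arXiv:2508.19371.
6. W. Kets, W. Kager, A. Sandroni. The value of a coordination game. CEPR Discussion Paper 16229, 2021.
7. L. Kliemann, E. Shirazi Sheykhdarabadi, A. Srivastav. Price of anarchy for graph coloring games with concave payoff. arXiv:1507.08249.
8. E. Koutsoupias, C. Papadimitriou. Worst-case equilibria. STACS 1999.
9. G. Polevoy. Transitions of solutions and their efficiency. arXiv:2312.02114, 2023.
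10. M. Rahn, G. Schäfer. Efficient equilibria in polymatrix coordination games. arXiv:1504.07518.
11. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2, 1973.

## Appendix A: Omitted Examples

In Examples 1 and 2, let $D=\{(a,\dots,a):1\le a\le m\}$. In the profile $t$, players $2,\dots,n$ are spread as evenly as possible over $1,\dots,m$. Player 1 picks a most popular of these strategies, so she matches $r=\lceil(n-1)/m\rceil$ opponents.

**Example 1 (tightness of Theorem 1(a)).** Let $A=\{1,\dots,m\}$, let $U_1$ be the identity matrix, and let $U_j=0$ for $j\ne1$. The game is symmetric, and the solutions are optimal equilibria. The $m$-transition $t$ is an equilibrium, hence stable. Its welfare is $r$, against the optimum $n-1$.

**Example 2 (tightness of Theorem 1(b)).** Let $A=\{0,1,\dots,m\}$, $\lambda=(n-2)/(n-1)$ and $\varepsilon>0$. Define
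$$U_1(a,b)=\begin{cases}0&b=0,\\ 1&a=b\ne0,\\ \lambda&\text{otherwise,}\end{cases}\qquad U_j(a,b)=\varepsilon\Big(\frac{\mathbf 1[a\ne0]}{n-1}+\mathbf 1[b\ne0]\Big)\quad(j\ne1).$$
Let $L(s)$ count the nonzero entries of $s$. Then $u_j=\varepsilon L$ for $j\ne1$. If $s_1=0$, then $u_1=\lambda L$. Otherwise $\lambda(L-1)\le u_1\le L-1$.

Since $L-1\le\lambda L$ for $L\le n-1$, the inequality $L(s)>L(s')$ implies $u_1(s)\ge u_1(s')$. Among profiles with equal $L$, only $u_1$ varies. So monotonicity holds, and all utilities are nonconstant.

The solutions are optimal equilibria, with $u_1=n-1$. The $m$-transition $t$ is an equilibrium with
$$u_1(t)=r+\lambda(n-1-r)=n-2+\rho.$$
As $\varepsilon\to0$, the welfare ratio tends to $1-(1-\rho)/(n-1)$.

**Example 3 (two or three players).** Let $A=\{x,y\}$, and let $D$ consist of the two constant profiles.

For $n=2$, give both players the identity matrix, as in the basic coordination example of [9]. Then $\mathrm{PoA}=1$, while $(x,y)$ is stable and has welfare zero.

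For $n=3$, order rows and columns as $x,y$ and take
$$U_1=\begin{pmatrix}2&0\\1&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad U_3=0.$$
The pair $(u_1,u_2)$ equals $(0,0)$ at $(x,y,y)$ and $(4,2)$ at $(x,x,x)$. At every other profile it equals $(2,0)$ or $(2,1)$. These pairs form a chain, so monotonicity holds. Both solutions are equilibria, and $\mathrm{PoA}=1/3$.

At $(x,y,y)$, player 1 improves by moving to $y$, and player 2 improves by moving to $x$. Either move makes the other of these two players indifferent between her strategies. So this $2$-transition is stable, and its welfare is zero.

**Example 4 (tightness of Theorem 2(a)).** Each of $m$ players chooses one of two resources, with costs $c_1(x)=x$ and $c_2(x)=\varepsilon$. In $d^k$, only player $k$ uses the first resource. Let $D=\{d^1,\dots,d^m\}$. Each solution costs $1+(m-1)\varepsilon$, while the $m$-transition in which everybody uses the first resource costs $m^2$. Let $\varepsilon\to0$.

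**Example 5 (lower bound in Theorem 2(b)).** Let $z=\lfloor\sqrt{m-1}\rfloor$, so that $z+1=\lceil\sqrt m\,\rceil$. The players are the pairs $(l,p)$ with $l\in\{1,\dots,m\}$ and $p\in\mathbb Z_{m+1}$. For each $p$ there is a resource $a_p$ with cost $z(z+1)x$. For each $(l,p)$ there is a separate bundle $B_{l,p}$ of $z$ resources, each with cost $x$.

For each $(k,p)$ and each $l\ne k$, choose a set $F_{k,l,p}\subseteq B_{k,p}$ of size at most one, so that every resource of $B_{k,p}$ is chosen for exactly $z$ values of $l$. This is possible because $z^2\le m-1$. Player $(l,p)$ has the strategies
$$\sigma_0=B_{l,p},\qquad\sigma_l=\{a_p\},\qquad\sigma_k=B_{l,p+k}\cup F_{k,l,p}\quad(1\le k\le m,\ k\ne l).$$

For $1\le k\le m$, let $d^k$ be the profile in which everybody plays her $\sigma_k$. The resources in the bundles $B_{k,p}$ then have load $z$, and all other resources have load $1$. This profile is an equilibrium:

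- Player $(k,p)$ pays $z(z+1)$. Each of her other strategies contains a bundle $B_{k,p'}$ and would cost at least $z(z+1)$.
- Player $(l,p)$ with $l\ne k$ pays at most $2z$. Strategy $\sigma_l$ would cost $2z(z+1)$. Each of her remaining alternatives contains a bundle occupied by another player and would cost at least $2z$.

Now let each player $(l,p)$ follow $d^l$. Every $a_p$ gets load $m$, so each player pays $mz(z+1)$. If everybody plays $\sigma_0$, each pays $z$. Hence $m\text{-PoTA}\ge m(z+1)=m\lceil\sqrt m\,\rceil$.

**Example 6 (tightness of Theorem 3 and Corollary 1).** Fix $m\ge2$ and $q\ge1$. Take two disjoint cliques, each with $q$ nodes of every colour in $\mathbb Z_m$. Add a perfect matching that joins the nodes of colour $a$ in the first clique to those of colour $a+1$ in the second.

Every node has degree $mq$. It sees its own colour $q-1$ times, its partner's colour $q+1$ times, and every other colour $q$ times. Its unique best response is therefore its partner's colour. After the partner makes its own best response, the node sees every colour exactly $q$ times. So the colouring is stable, and its welfare divided by the optimum is
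$$\frac{q-1}{mq}=\frac1m-\frac{|N|}{2|E|}.$$
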